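# When Can Reversal Scoring Be Computed Issue by Issue?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversal scoring generalizes the Borda rule to judgment aggregation. It optimizes over all rational ballots, but for rankings no optimization is needed: settling each issue in favor of the side with the higher score is always consistent. We ask which integrity constraints share this property, and call them *safe*. Assuming that every issue can take both values, we show that a constraint is safe if and only if it can be expressed by clauses with at most three literals whose scores satisfy a triangle inequality. Among constraints that are closed under reversing all judgments, the safe ones are exactly those given by root systems with components of types $A$, $D$ and $E$, with issues possibly repeated uniformly within a component. The Borda rule is the case of type $A$. We also show that outcome determination for reversal scoring is polynomial-time solvable for Krom formulas and $\Theta^p_2$-complete for definite Horn formulas. These cases were left open by De Haan (2018).

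## 1 Introduction

Most judgment aggregation procedures solve an optimization problem over the models of an integrity constraint, which makes their outcomes hard to compute. De Haan (2018) searched for constraint languages that avoid this hardness, and his results for scoring procedures rest on two different mechanisms. For circuits in decomposable negation normal form (DNNF), every linear objective can be optimized efficiently. For Krom formulas, linear optimization is NP-hard, but the median procedure does not need it: deciding each issue separately already gives a consistent outcome.

The second mechanism also explains why the Borda rule is easy. Dietrich (2014) generalized that rule to *reversal scoring*, in which an individual supports a judgment by the number of reversals she would need in order to give it up. For rankings, comparing total scores issue by issue never produces a cycle, although transitivity cannot be expressed by a Krom formula. So the reach of this mechanism depends on the procedure. For the median procedure it is known to cover exactly the Krom formulas. What does it cover for reversal scoring?

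We call a constraint *safe* if the issue-by-issue comparison of reversal scores is consistent for every profile. Throughout, we assume that every issue can take both values, so that the scores are defined. We obtain two main results.

- A constraint is safe if and only if it can be expressed by *balanced* clauses with at most three literals (Theorem 1). The clause $p\wedge q\to h$ is balanced if, in every rational ballot, the net support for $h$ is at least that for $p$ and $q$ together. In particular, every Krom formula is safe, and every safe constraint has a 3CNF definition without auxiliary variables.
- Suppose that, as for rankings, reversing all judgments preserves rationality. Then the safe constraints are exactly the independent combinations of those given by the root systems $A_k$, $D_k$, $E_6$, $E_7$ and $E_8$, up to uniform repetition of the issues in each part (Theorem 8). Besides rankings, there is thus one further infinite family and there are three exceptions.

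We also determine the complexity of reversal scoring for Krom and (definite) Horn formulas, and we identify the safe budget constraints. Table 1, at the end of Section 6, collects these results.

**Related Work.** The closest precedent is the theorem that issue-wise majority is always consistent exactly on median spaces (Nehring and Puppe 2007), that is, for constraints expressible by Krom formulas (Grandi and Endriss 2013). We borrow the word *safe* from Endriss, Grandi, and Porello (2012). Outcome determination for reversal scoring is $\Theta^p_2$-complete in general (De Haan and Slavkovik 2017; see Endriss et al. 2020 for the wider picture) and tractable for DNNF circuits (De Haan 2018). Lang, Slavkovik, and Vesic (2016) showed that the procedure decomposes over logically independent sets of issues, whereas our question concerns dependent issues. Zwicker (2018) explains the tractability of Borda and related rules by the absence of a cyclic component in a weighted tournament.

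Root systems have been used to study majority voting by Gao and Peng (2026), and Marc (2016) characterized reflection arrangements by graph symmetries. Our hypotheses involve no symmetry other than complementation. The easy direction of Theorem 8 rests on a standard computation of the depth of a root (see Björner and Brenti 2005, Section 4.6). For the other direction we use an idea from the theory of Weyl groupoids (see Cuntz 2011), which is to follow a Dynkin diagram from chamber to chamber.

**Roadmap.** Section 2 sets up the framework, and Section 3 proves the general characterization. Sections 4 to 6 apply it to Krom and Horn formulas, complement-closed constraints, and budgets. The appendix states the facts that we take from the literature. For results marked with a star (⋆), the proof or its remaining part is given in the additional material at the end.

## 2 Judgment Aggregation

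Let $\mathcal I$ be a set of $n$ propositional variables, the *issues*. A *ballot* is a set of literals that contains exactly one of $x$ and $\neg x$ for each $x\in\mathcal I$. An *integrity constraint* $\Gamma$ is a propositional formula, possibly with auxiliary variables outside $\mathcal I$. A ballot is *rational* if it extends to a model of $\Gamma$, and $\mathcal R$ denotes the set of rational ballots. A *profile* $\boldsymbol r$ is a nonempty finite sequence of rational ballots. The Hamming distance is $d(r,r')=|r\setminus r'|$.

A set of literals is *consistent* if some rational ballot contains it. We assume throughout that each single literal over $\mathcal I$ is consistent.

### Reversal Scoring

For $r\in\mathcal R$ and a literal $l$, the *reversal score* and the *margin* are
$$s(r,l)=\min\{\,d(r,r') : r'\in\mathcal R,\ l\notin r'\,\},\qquad \mu_r(l)=s(r,l)-s(r,\neg l).$$
Thus $\mu_r(\neg l)=-\mu_r(l)$, and $\mu_r(l)=s(r,l)>0$ for $l\in r$. For a profile, let $\mu_{\boldsymbol r}=\sum_{r\in\boldsymbol r}\mu_r$.

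The procedure REV selects the ballots $r^*\in\mathcal R$ that maximize $\sum_{r\in\boldsymbol r}\sum_{l\in r^*}s(r,l)$. We have $2s(r,l)=\mu_r(l)+|\mu_r(l)|$, and the last term is the same for $l$ and $\neg l$. So REV equivalently maximizes $\sum_{l\in r^*}\mu_{\boldsymbol r}(l)$.

### Outcome Determination and Safety

We use the decision problem studied by De Haan (2018).

> **OUTCOME(REV)**
>
> *Instance:* Issues $\mathcal I$, a constraint $\Gamma$, a profile $\boldsymbol r$, and a set $S$ of literals.
>
> *Question:* Does some $r^*\in\mathrm{REV}(\boldsymbol r)$ contain $S$?

**Definition 1.** The *issue-wise outcome* of $\boldsymbol r$ is $o(\boldsymbol r)=\{\,l:\mu_{\boldsymbol r}(l)>0\,\}$. The constraint $\Gamma$ is *safe* if $o(\boldsymbol r)$ is consistent for every profile $\boldsymbol r$.

A ballot containing $o(\boldsymbol r)$ is optimal on every issue. Hence, whenever $o(\boldsymbol r)$ is consistent,
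$$\mathrm{REV}(\boldsymbol r)=\{\,r^*\in\mathcal R: o(\boldsymbol r)\subseteq r^*\,\}.\tag{1}$$

**Example 1.** Let $\Gamma=\neg x_1\vee\dots\vee\neg x_k$ with $k\geq 3$, and take the $k$ ballots that reject exactly one issue. Each gives margin $1$ to the issues it accepts and $-2$ to the one it rejects. Every issue therefore has total margin $k-3$. The majority outcome is inconsistent for all $k\ge3$, but the issue-wise outcome is inconsistent only for $k\ge4$.

## 3 Balanced Clauses

In this section we show that the threshold in Example 1 governs all integrity constraints.

**Definition 2.** A nonempty clause $c$ over $\mathcal I$ is *balanced* (for $\Gamma$) if $\sum_{l\in c}\mu_r(l)\ge0$ for every $r\in\mathcal R$.

Every rational ballot satisfies every balanced clause, since false literals have negative margins.

**Theorem 1.** *The following are equivalent.*

- *(a) $\Gamma$ is safe.*
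- *(b) The set $o(\boldsymbol r)$ is consistent for every profile with at most four distinct ballots.*
- *(c) $\mathcal R$ is the set of models of a conjunction of balanced clauses, each with at most three literals.*

We begin with clauses of size two.

**Lemma 2.** *If every rational ballot satisfies $a\vee b$, then this clause is balanced.*

*Proof.* Every rational ballot without $b$ also lacks $\neg a$. Hence $s(r,\neg a)\le s(r,b)$. Symmetrically, $s(r,\neg b)\le s(r,a)$. Add the two inequalities. ∎

Two literals are *equivalent* if they belong to the same rational ballots. Equivalent literals have the same margins, but we cannot merge them, because that would change distances. Let $[l]$ be the equivalence class of $l$, and let $w(l)=|[l]|$ be its *weight*.

We write $r^l$ for the ballot obtained from $r$ by reversing all issues occurring in $[l]$. So $r^l=r^{\neg l}$, and we abbreviate $(r^a)^b$ to $r^{ab}$. A literal $l$ is a *wall* of $r\in\mathcal R$ if $l\in r$ and $r^l\in\mathcal R$. For $l\in r$ we have
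$$\mu_r(l)\ge w(l),\quad\text{with equality if and only if $l$ is a wall of $r$.}\tag{2}$$

We use condition (b) in the following form, which follows by approximating real coefficients by rational ones and clearing denominators.

> **(b′)** If $f$ is a nonnegative real combination of at most four functions $\mu_r$, then $\{\,l:f(l)>0\,\}$ is consistent.

**Lemma 3.** *Assume (b). If $r,r'\in\mathcal R$ are distinct, then $r\setminus r'$ contains a wall of $r$.*

*Proof.* Replacing $r'$ if necessary, we may assume that $r\setminus r'$ is inclusion-minimal among the nonempty sets $r\setminus r''$ with $r''\in\mathcal R$. Then $r$ and $r'$ are the only rational ballots containing $K=r\cap r'$. It suffices to show that $r\setminus r'$ is a single equivalence class.

Otherwise there are $a,b\in r\setminus r'$ and $u\in\mathcal R$ with $a,\neg b\in u$. The function $f=\mu_{r'}(\neg a)\,\mu_r+\mu_r(a)\,\mu_{r'}$ is positive on $K$ and vanishes at $a$. Let $\varepsilon>0$ be small. If $f(b)\le0$, then $f+\varepsilon\mu_u$ is positive on $K\cup\{a,\neg b\}$. If $f(b)>0$, then $f+\varepsilon\mu_{r'}$ is positive on $K\cup\{\neg a,b\}$. In both cases (b′) gives a third rational ballot containing $K$, a contradiction. ∎

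The next lemma is the central step. When two walls cannot be reversed together, and no clause of size two accounts for this, a balanced clause of size three does.

**Lemma⋆ 4.** *Assume (b). Let $a$ and $b$ be inequivalent walls of $m\in\mathcal R$ such that $m^{ab}\notin\mathcal R$ and $\{\neg a,\neg b\}$ is consistent. Then there is a literal $t\in m$ with $w(t)=w(a)=w(b)$ and*
$$\mu_r(t)\le\mu_r(a)+\mu_r(b)\quad\text{for all } r\in\mathcal R.$$

Such a literal $t$ is not equivalent to $a$, since $\mu_r(b)<0$ for some $r$. Likewise, it is not equivalent to $b$.

**Lemma 5.** *Assume (b). Let $r\in\mathcal R$, and let $h\in r$ be a literal that is not a wall of $r$. Then there is a balanced clause $\neg p\vee h$ or $\neg p\vee\neg q\vee h$, where $p$ and $q$ belong to $r$ and have smaller margin in $r$ than $h$.*

*Proof.* Let $z$ be a rational ballot without $h$ that is closest to $r$. By minimality,
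$$\text{every wall of $z$ outside $r$ is equivalent to $\neg h$.}\tag{3}$$
By Lemma 3 there is such a wall, so $m=z^h$ is rational. Since $h$ is not a wall of $r$, we have $m\ne r$. By Lemma 3 again, $m$ has a wall $\neg p$ with $p\in r$. The walls $h$ and $\neg p$ of $m$ are inequivalent, and $m^{hp}=z^p\notin\mathcal R$ by (3).

If $\{\neg h,p\}$ is inconsistent, then $\neg p\vee h$ is balanced by Lemma 2. Moreover, $\mu_r(p)\le d(r,m)<d(r,z)=\mu_r(h)$.

Otherwise, Lemma 4 gives $q\in m$ such that $\neg p\vee\neg q\vee h$ is balanced and $p,q,h$ have a common weight $w$. As $q$ is not equivalent to $h$, it belongs to $z$. Since $d(z,m^p)=2w$, we get
$$\mu_z(q)\le\mu_z(h)+\mu_z(\neg p)\le-w+2w=w.$$
So $q$ is a wall of $z$ by (2). It is not equivalent to $\neg h$, because $q,h\in m$. Hence $q\in r$ by (3). Finally, $\mu_r(p)+\mu_r(q)\le\mu_r(h)$, and both summands are positive. ∎

*Proof of Theorem 1.* Clearly (a) implies (b).

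Assume (b), and let $y$ be a ballot that satisfies all balanced clauses with at most three literals. To prove (c), we show that $y\in\mathcal R$. By Lemma 2, $y$ gives equivalent literals the same value. Suppose that $y\notin\mathcal R$. Choose $r\in\mathcal R$ closest to $y$, and choose $h\in r\setminus y$ with $\mu_r(h)$ minimal. The literal $h$ is not a wall of $r$, since $r^h$ is closer to $y$. But $y$ satisfies the clause given by Lemma 5, so $p$ or $q$ lies in $r\setminus y$. This contradicts the choice of $h$.

Assume (c), and take a profile $\boldsymbol r$ and any $r\in\mathcal R$. For small $\varepsilon>0$, the function $f=\mu_{\boldsymbol r}+\varepsilon\mu_r$ has no zeros, and $y=\{\,l:f(l)>0\,\}$ is a ballot containing $o(\boldsymbol r)$. The sum of $f$ over any balanced clause is nonnegative, so $y$ satisfies that clause. Hence $y\in\mathcal R$, which proves (a). ∎

Balancedness cannot be dropped from (c). The constraint $x_3\leftrightarrow(x_1\wedge x_2)$ is expressible by a definite Horn 3CNF formula. It is unsafe by Lemma 3, because the ballot $\{x_1,x_2,x_3\}$ has no wall.

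## 4 Krom and (Definite) Horn Formulas

We now turn to the fragments for which De Haan (2018) left the complexity of reversal scoring open.

**Theorem 6.** *Every Krom formula is safe, and OUTCOME(REV) is polynomial-time solvable for Krom formulas.*

*Proof.* Eliminating auxiliary variables by resolution shows that $\mathcal R$ is defined by the clauses of size two over $\mathcal I$ that $\Gamma$ implies. Safety follows from Lemma 2 and Theorem 1.

To compute $s(r,l)$, let $U$ be the set of literals over $\mathcal I$ implied by $\Gamma\wedge\neg l$. This set is consistent and can be found by 2SAT tests. Overwrite $r$ with $U$. The result satisfies every implied clause $a\vee b$, because $\neg a\in U$ forces $b\in U$, and $\neg b\in U$ forces $a\in U$. It is therefore rational. Every rational ballot without $l$ contains $U$, so $s(r,l)=|U\setminus r|$.

We can thus compute $o(\boldsymbol r)$. By (1), it remains to test whether $o(\boldsymbol r)\cup S$ is consistent, which is one more 2SAT instance. ∎

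For Horn formulas, comparing two scores is already hard.

**Proposition⋆ 7.** *OUTCOME(REV) is $\Theta^p_2$-complete for definite Horn formulas, even for profiles with two ballots.*

## 5 Complement-Closed Constraints

The *complement* of a ballot $r$ is $\bar r=\{\,\neg l:l\in r\,\}$. We call $\Gamma$ *complement-closed* if $r\in\mathcal R$ implies $\bar r\in\mathcal R$. Rankings are an example. Within this class, the safe constraints can be listed explicitly. The terminology of root systems is recalled in the appendix.

**Definition 3.** We call $\Gamma$ an *ADE constraint* if there are a simply laced root system $\Phi$ and a surjection $\rho$ from the literals onto $\Phi$ such that:

- $\rho(\neg l)=-\rho(l)$ for every literal $l$;
- the number $|\rho^{-1}(\beta)|$ is constant on each irreducible component of $\Phi$; and
- the rational ballots are exactly the sets $\rho^{-1}(\Pi)$, where $\Pi$ is a positive system of $\Phi$.

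**Example 2.** Suppose that individuals assign generic real values $u_1,\dots,u_k$ to $k$ projects. If the issues are the statements $u_i>u_j$ for $i<j$, we get type $A_{k-1}$: ballots are rankings, and REV is the Borda rule. If we add the issues $u_i+u_j>0$, which ask whether a pair of projects is worthwhile, we get type $D_k$.

**Theorem⋆ 8.** *A complement-closed constraint is safe if and only if it is an ADE constraint.*

*Proof (sufficiency).* First suppose that $\Phi$ is irreducible and $\rho$ is a bijection, and identify ballots with positive systems. We claim that $s(\Pi,\beta)=\mathrm{ht}_\Pi(\beta)$ for $\beta\in\Pi$.

By (R2), Hamming distance equals the least number of steps, where a step reflects the current positive system in one of its simple roots $\alpha$. Such a step changes the height of $\beta$ by $-(\beta,\alpha)$. If $\beta\ne\alpha$, then $\beta$ stays positive and its height changes by at most one, by (R1). Since $\beta$ can be removed only when its height is one, at least $\mathrm{ht}_\Pi(\beta)$ steps are needed. Conversely, if $\beta$ is positive and not simple, then $(\beta,\beta)>0$ implies that $(\beta,\alpha)=1$ for some simple $\alpha$. So the height can be lowered at each step until $\beta$ is simple, and one more step removes it. This proves the claim.

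In general, $\mathcal R$ is a product over the components, and distances in each component are multiplied by a constant. The components span orthogonal subspaces, so each $\mu_r$ has the form $f\circ\rho$ for a linear functional $f$. The same then holds for $\mu_{\boldsymbol r}$. A small generic perturbation of that functional defines a positive system containing $\rho(o(\boldsymbol r))$. ∎

For the converse, we construct the root system from the margins themselves. The construction also gives an algorithm that does not need $\Phi$ or $\rho$ as input.

**Proposition⋆ 9.** *OUTCOME(REV) is polynomial-time solvable when restricted to safe, complement-closed constraints that have no auxiliary variables and no two distinct equivalent literals.*

The median procedure is $\Theta^p_2$-hard on this class, because on rankings it is the Kemeny rule (Hemaspaandra, Spakowski, and Vogel 2005).

## 6 Case Study: Budget Constraints

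In a *budget constraint*, each issue has a positive integer cost of at most $B$, and a ballot is rational if the accepted issues cost at most $B$ in total. Such a constraint is *downward closed*: rejecting an accepted issue preserves rationality. We call a set of issues *infeasible* if no rational ballot accepts all of them.

**Corollary 10.** *A downward closed constraint is safe if and only if every minimal infeasible set has at most three elements.*

*Proof.* Let $M$ be minimal infeasible with $|M|\ge4$. On any three issues, the ballot accepting exactly $M$ agrees with a rational ballot, obtained by rejecting an element of $M$ outside those three. So it satisfies all implied clauses with at most three literals, and $\Gamma$ is unsafe by Theorem 1.

Conversely, $\mathcal R$ is defined by the clauses $\bigvee_{x\in M}\neg x$ for minimal infeasible $M$. Those of size two are balanced by Lemma 2. Let $|M|=3$. An accepted issue of $M$ has margin $1$. A rejected one has margin at most $-1$, and at most $-2$ if the other two are accepted. The three margins thus sum to at most zero, so the clause is balanced. ∎

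**Corollary 11.** *Safety of a budget constraint can be decided in polynomial time, given the costs and the budget in binary.*

*Proof.* Sort the costs so that $c_1\ge\dots\ge c_n$. We claim that there is a minimal infeasible set of size at least four if and only if there are $i<j<k$ with
$$c_i+c_j+c_k\le B<c_i+c_j+c_k+\sum_{\ell>k}c_\ell.$$
Given such a set, take its first three elements. Given such a triple, add the issues $k+1,k+2,\dots$ until the budget is exceeded. The last issue added is a cheapest one in the resulting set, so this set is minimal infeasible. ∎

Safety removes the optimization from reversal scoring, but the scores still have to be computed. For budgets this is easy: to make room for an issue, drop the most expensive accepted issues first. For other downward closed constraints it can be hard.

**Proposition⋆ 12.** *OUTCOME(REV) is NP-hard for 3CNF formulas with only negative literals, although these formulas are safe.*

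| Constraints | Safe? | OUTCOME(REV) |
|---|---|---|
| Krom | always (Thm. 6) | in P (Thm. 6) |
| (definite) Horn | not always | $\Theta^p_2$-complete (Prop. 7) |
| complement-closed | iff ADE (Thm. 8) | in P if safe, without auxiliary variables or equivalent literals (Prop. 9) |
| downward closed | iff minimal infeasible sets have size $\le3$ (Cor. 10) | NP-hard even if safe (Prop. 12) |

*Table 1: Safety and complexity of reversal scoring.*

## 7 Directions for Future Research

Balancedness refers to all rational ballots, so Theorem 1 does not give an efficient test of safety for arbitrary formulas. The complexity of that test remains to be determined. It would also be useful to find a syntactic language of safe constraints with easily computed scores that contains both Krom formulas and ADE constraints. Finally, Dietrich (2014) proposes other generalizations of the Borda rule, and their safe constraints may well be different.

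## 8 Conclusion

We characterized the integrity constraints for which reversal scoring can be carried out one issue at a time. Where majority voting requires clauses of size two, reversal scoring requires balanced clauses of size at most three. For complement-closed constraints this condition leaves exactly the simply laced root systems, with the Borda rule as the case of type $A$.

## Appendix: Preliminaries

### Logic and Complexity

A Krom formula is a CNF formula with at most two literals per clause. In a Horn formula every clause has at most one positive literal, and in a definite Horn formula exactly one. The class $\Theta^p_2$ consists of the problems solvable in polynomial time with logarithmically many NP queries.

Let $\mathrm{vc}(G)$ be the size of a smallest vertex cover of a simple graph $G$. Deciding whether $\mathrm{vc}(G)\le k$ is NP-complete. Deciding whether $\mathrm{vc}(G_1)\ge\mathrm{vc}(G_2)$ is $\Theta^p_2$-complete (Spakowski and Vogel 2000).

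### Root Systems

The following facts can be found in Humphreys (1990, Chapters 1 and 2, and Sections 5.3, 5.4 and 6.4).

A *simply laced root system* is a finite crystallographic root system $\Phi$ with $(\beta,\beta)=2$ for all $\beta\in\Phi$. A *positive system* is a set $\Pi=\{\,\beta\in\Phi:f(\beta)>0\,\}$, where $f$ is a linear functional that vanishes on no root. It has a unique *base*: a linearly independent set of *simple roots* in $\Pi$, of which every root in $\Pi$ is a nonnegative integer combination. The *height* $\mathrm{ht}_\Pi$ is the linear functional that equals $1$ on the base. The reflection in $\alpha$ is $\beta\mapsto\beta-(\beta,\alpha)\alpha$.

- **(R1)** $\Phi$ is an orthogonal union of irreducible components of types $A_k$, $D_k$, $E_6$, $E_7$ and $E_8$. For roots $\beta\ne\pm\alpha$ we have $(\beta,\alpha)\in\{0,\pm1\}$.
- **(R2)** Reflecting $\Pi$ in a simple root $\alpha$ gives the positive system $(\Pi\setminus\{\alpha\})\cup\{-\alpha\}$. Every positive system $\Pi'$ is reached from $\Pi$ in $|\Pi\setminus\Pi'|$ such steps. In particular, the Weyl group acts transitively on positive systems.
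- **(R3)** Let $H$ be a simple graph on $\{1,\dots,k\}$. On the real vector space with basis $\alpha_1,\dots,\alpha_k$, define $(\alpha_i,\alpha_j)$ to be $2$ if $i=j$, $-1$ if $ij$ is an edge, and $0$ otherwise. Let $W$ be the group generated by the reflections in the $\alpha_i$, and let $\Phi=\{\,g\alpha_i:g\in W,\ 1\le i\le k\,\}$. The coordinates of each element of $\Phi$ are integers that are all nonnegative or all nonpositive. If $\Phi$ is finite, then the form is positive definite, and $\Phi$ is a simply laced root system with base $\alpha_1,\dots,\alpha_k$ and Weyl group $W$. Its irreducible components correspond to the connected components of $H$.

## Additional Material: Lemmas and Proofs

### Two Walls

*Proof of Lemma 4.* We use induction on $w(a)+w(b)$, and assume without loss of generality that $w(a)\le w(b)$. Among the rational ballots containing $\neg a$ and $\neg b$, let $z$ be one closest to $m$. Put
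$$K=m\cap z,\qquad T=(m\setminus z)\setminus([a]\cup[b]),\qquad \neg T=\{\,\neg t:t\in T\,\}.$$
The set $T$ is nonempty, since $m^{ab}\notin\mathcal R$. By the choice of $z$,
$$K\cup\{\neg a,\neg b,t\}\ \text{ is inconsistent for every } t\in T.\tag{4}$$
In particular, $\neg T$ contains no wall of $z$.

*Step 1: the choice of $t$.* We have $z\setminus m^b=[\neg a]\cup\neg T$. So $\neg a$ is a wall of $z$ by Lemma 3, and $m'=z^a$ is rational. Since $m'\setminus m^b=\neg T$, Lemma 3 gives $t\in T$ such that $\neg t$ is a wall of $m'$. Hence
$$\mu_z(\neg t)\le w(a)+w(t).\tag{5}$$

*Step 2: $w(t)\ge w(b)$.* Suppose that $w(t)<w(b)$. The literals $a$ and $\neg t$ are inequivalent walls of $m'$. Reversing both gives $z^t\notin\mathcal R$, and $\{\neg a,t\}\subseteq m^a$ is consistent. The induction hypothesis gives $q\in m'$ with $w(q)=w(t)$ and
$$\mu_r(q)\le\mu_r(a)+\mu_r(\neg t)\quad\text{for all }r\in\mathcal R.$$
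For $r=m^a$ the right-hand side is negative. Hence $q\in m'\setminus m^a=[a]\cup[\neg b]\cup\neg T$. We have $q\notin[a]$ by the remark after the lemma, and $q\notin[\neg b]$ because $w(q)<w(b)$. So $q\in\neg T\subseteq z$. By (5),
$$\mu_z(q)\le-w(a)+w(a)+w(t)=w(q).$$
By (2), $q$ is a wall of $z$ that lies in $\neg T$, a contradiction.

*Step 3: the weights are equal.* Write $\alpha=w(a)$, $\beta=w(b)$ and $\tau=w(t)$, so that $\alpha\le\beta\le\tau$. The ballots $r_1=m^b$, $r_2=m^a$ and $r_3=z$ all contain $K$. By (2), (5) and $d(m^a,m^b)=\alpha+\beta$, their margins have the following lower bounds.

| | $\neg a$ | $\neg b$ | $t$ |
|---|---|---|---|
| $r_1$ | $-\alpha-\beta$ | $\beta$ | $\tau$ |
| $r_2$ | $\alpha$ | $-\alpha-\beta$ | $\tau$ |
| $r_3$ | $\alpha$ | $\beta$ | $-\alpha-\tau$ |

Let
$$\lambda_1=\frac{\alpha}{2\alpha+\beta},\qquad\lambda_2=\frac{\beta}{2\beta+\alpha},\qquad\lambda_3=\frac{\tau}{2\tau+\alpha},\qquad\Lambda=\lambda_1+\lambda_2+\lambda_3.$$
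The function $\sum_i\lambda_i\mu_{r_i}$ is positive on $K$. Its values at $\neg a$, $\neg b$ and $t$ are at least $\alpha(\Lambda-1)$, $\beta(\Lambda-1)$ and $\tau(\Lambda-1)$, respectively. So (b′) and (4) give $\Lambda\le1$. On the other hand,
$$\lambda_1\ge\frac{\alpha}{2\beta+\alpha}=1-2\lambda_2\qquad\text{and}\qquad\lambda_3\ge\lambda_2.$$
Both inequalities must therefore be equalities, which means that $\alpha=\beta=\tau$.

*Step 4: the inequality.* Take $u\in\mathcal R$, and put $\xi_1=\mu_u(\neg a)$, $\xi_2=\mu_u(\neg b)$ and $\xi_3=\mu_u(t)$. For large $N$, the function
$$f=3\alpha\,\mu_u+\sum_{i=1}^3(N+\xi_i)\,\mu_{r_i}$$
has positive coefficients and is positive on $K$. The table now has $-2\alpha$ on the diagonal and $\alpha$ elsewhere. So each of $f(\neg a)$, $f(\neg b)$ and $f(t)$ is at least $\alpha(\xi_1+\xi_2+\xi_3)$. By (b′) and (4), we get $\xi_1+\xi_2+\xi_3\le0$. That is, $\mu_u(t)\le\mu_u(a)+\mu_u(b)$. ∎

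### Constructing the Root System

In this subsection, $\Gamma$ is safe and complement-closed. Complementation preserves distances, so $\mu_{\bar r}=-\mu_r$.

We identify a literal $l$ with the function $r\mapsto\mu_r(l)$ on $\mathcal R$, and write $l(r)$ for its values. This identifies exactly the equivalent literals, and it turns $\neg l$ into $-l$. Let $\Psi\subseteq\mathbb R^{\mathcal R}$ be the set of these functions. For distinct $a,b\in\Psi$, write $a\sim b$ if $a+b\in\Psi$.

**Lemma 13.** *Let $a$ and $b$ be distinct walls of $m\in\mathcal R$. Then $a\sim b$ if and only if $m^{ab}\notin\mathcal R$. In that case $a$, $b$ and $a+b$ have a common weight $w$, the element $a+b$ is a wall of $m^a$, and $b(m^a)=2w$.*

*Proof.* Suppose that $m^{ab}\notin\mathcal R$. The ballot $\bar m$ contains $-a$ and $-b$, so Lemma 4 gives $t\in m$ with $t\le a+b$ and $w(t)=w(a)=w(b)=w$. Evaluating at complements gives the opposite inequality, so $t=a+b$. Since $t\ne a$, we have $t\in m^a$. Also, $b(m^a)\le d(m^a,m^b)=2w$. Thus $w\le t(m^a)=-w+b(m^a)\le w$, and the remaining claims follow from (2).

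Suppose that $m^{ab}\in\mathcal R$. Then $b$ is a wall of $m^a$, and $a$ is a wall of $m^b$. So $a+b$ takes the values $w(b)-w(a)$ and $w(a)-w(b)$ at $m^a$ and $m^b$. If $a+b$ were in $\Psi$, it would belong to $m$ and differ from $a$ and $b$. It would then belong to both $m^a$ and $m^b$, and both values would be positive. This is impossible. ∎

For a wall $a$ of $m$, define a map $\sigma=\sigma_{m,a}$ on the walls of $m$ by
$$\sigma(b)=\begin{cases}-a&\text{if } b=a,\\ a+b&\text{if } b\sim a,\\ b&\text{otherwise.}\end{cases}$$

**Lemma 14.** *The map $\sigma$ is a bijection from the walls of $m$ to the walls of $m^a$. It preserves weights, and $b\sim c$ holds if and only if $\sigma(b)\sim\sigma(c)$.*

*Proof.* Put $m'=m^a$. By Lemma 13, $\sigma$ sends walls of $m$ to walls of $m'$ of the same weight. If $b\sim a$, then $\sigma(b)\sim-a$, because their sum is $b$. If $b\ne a$ and $b\not\sim a$, then $b\not\sim-a$ by Lemma 13, because $(m')^{ab}=m^b$ is rational. This proves the claim for pairs that include $a$. It also shows that $\sigma_{m',-a}\circ\sigma$ is the identity. By symmetry, the two maps are inverse to each other.

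Let $b$ and $c$ be distinct walls other than $a$. Since the inverse of $\sigma$ has the same form, it suffices to show that $b\sim c$ implies $\sigma(b)\sim\sigma(c)$. This is immediate if neither is related to $a$. Otherwise $a$, $b$ and $c$ have a common weight $w$, and up to symmetry there are two cases.

*Case 1: $b\sim a$ and $c\not\sim a$.* Suppose that $a+b\not\sim c$. Since also $-a\not\sim c$, the walls $-a$ and $a+b$ of $m'$ remain walls of $(m')^c$. The element
$$b+c=(-a)+(a+b)+c$$
of $\Psi$ therefore has value $3w$ at $m'$ and value $w$ at $(m')^c$. But these ballots are at distance $w$, so by the triangle inequality their reversal scores differ by at most $w$. This is a contradiction.

*Case 2: $b\sim a$ and $c\sim a$.* Suppose that $a+b\not\sim a+c$. Apply Case 1 to the map $\sigma_{m',a+b}$ and the related walls $-a$ and $a+c$. It gives a ballot with related walls $b$ and $a+c$. By Lemma 13, $h=a+b+c$ lies in $\Psi$ and has weight $w$. Since $h(m)=3w$, it is not a wall of $m$.

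Let $z$ be a rational ballot without $h$ that is closest to $m$. By Lemma 3, $m$ has a wall $e\notin z$. Then $h\in m^e$ and $h(m^e)\le d(m^e,z)<3w$. If $e\notin\{a,b,c\}$, however, each of $a$, $b$ and $c$ has value at least $w$ at $m^e$. If $e\in\{a,b,c\}$, their values are $-w$, $2w$ and $2w$ in some order, by Lemma 13. In both cases $h(m^e)\ge3w$, a contradiction. ∎

*Proof of Theorem 8 (necessity).* Fix $m_0\in\mathcal R$, with walls $a_1,\dots,a_k$. Let $H$ be the graph on $\{1,\dots,k\}$ in which $ij$ is an edge when $a_i\sim a_j$. Take $\alpha_i$, $W$ and $\Phi$ as in (R3). Let $\pi$ be the linear map into $\mathbb R^{\mathcal R}$ with $\pi(\alpha_i)=a_i$.

Say that $g\in W$ *matches* $m\in\mathcal R$ if $\pi(g\alpha_1),\dots,\pi(g\alpha_k)$ list the walls of $m$ without repetition, with weights $w(a_1),\dots,w(a_k)$ and with $\sim$ given by $H$. The identity matches $m_0$.

The reflection $s_i$ in $\alpha_i$ negates $\alpha_i$, adds $\alpha_i$ to its neighbors, and fixes the other basis vectors. So if $g$ matches $m$, then by Lemma 14, $gs_i$ matches $m^{\pi(g\alpha_i)}$. Hence every $g\in W$ matches some ballot. By Lemma 3, any two rational ballots are connected by reversals of walls, so every rational ballot is matched by some $g$. Every element of $\Psi$ is a wall somewhere on such a path from a ballot containing it to one that does not. Therefore $\pi(\Phi)=\Psi$.

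Let $\beta=\sum_ic_i\alpha_i\in\Phi$. The $c_i$ are integers of one sign, and margins are at most $n$ in absolute value. Thus
$$\sum_i|c_i|\,w(a_i)=|\pi(\beta)(m_0)|\le n.$$
So $\Phi$ is finite. By (R3), it is a simply laced root system, and the form is positive definite.

For every vector $v$ and every $i$ we have
$$\pi(v)(m_0)-\pi(v)(m_0^{a_i})=w(a_i)\,(v,\alpha_i).$$
Indeed, this holds for $v=\alpha_j$ by Lemma 13, and both sides are linear in $v$. Since the form is nondegenerate, $\pi$ is injective.

Define $\rho(l)=\pi^{-1}(l)$. This maps the literals onto $\Phi$, and $\rho(\neg l)=-\rho(l)$. The root $g\alpha_i$ lies in the component of $\alpha_i$ and has $w(a_i)$ preimages. Related walls have equal weights, so this number is constant on each component.

Finally, let $g$ match $m$. The functional $v\mapsto\pi(v)(m)$ is positive on the base $g\alpha_1,\dots,g\alpha_k$. Hence $m=\rho^{-1}(\Pi)$, where $\Pi$ is the positive system with that base. By (R2), every positive system arises from some $g$. So $\Gamma$ is an ADE constraint. ∎

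*Proof of Proposition 9.* All weights are one, and rationality can be tested by evaluating $\Gamma$. We can therefore find the walls of a ballot, and the relation $\sim$ among them, by trying single and double reversals. By the preceding proof, the walls of each ballot form a base of the root system $\Psi\cong\Phi$.

Given $r\in\mathcal R$, we compute the coordinates of every literal in the base of $r$. Walk from $r$ to $\bar r$, at each step reversing a wall of the current ballot $m$ that belongs to $r$. Such a wall exists by Lemma 3, and the walk has $n$ steps. We maintain the coordinates of the walls of $m$. By Lemma 14, when moving to $m^a$ we only need to identify the literal $a+b$ for each wall $b\sim a$.

This literal is the unique wall $q\ne-a$ of $m^a$ such that $b$ is a wall of $(m^a)^q$. By Lemma 14, $q=a+b$ has this property. Conversely, $b$ belongs to $m^a$ but is not a wall of it. So if $q$ has the property, Lemma 14 gives $b=q+c$ for a wall $c$ of $m^a$. Since $b=(-a)+(a+b)$ and the walls are linearly independent, $q=a+b$.

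Every literal of $r$ is a wall at some step, so we obtain all coordinates. The margin $\mu_r(l)$ is the sum of the coordinates of $l$. Doing this for each ballot in the profile yields $o(\boldsymbol r)$.

By (1), it remains to decide whether $o(\boldsymbol r)\cup S$ is consistent. This holds if and only if some linear functional is at least $1$ on the coordinate vectors of these literals, taken in one fixed base. That is a linear program of polynomial size. ∎

### Hardness

*Proof of Proposition 7.* Membership in $\Theta^p_2$ is due to De Haan and Slavkovik (2017). For hardness, let $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ be disjoint graphs, and put $N=|V_2|+1$. The issues are the vertices and new variables $x,z_1,\dots,z_N$. Let
$$\Gamma=\bigwedge_{uv\in E_1}(u\wedge v\to x)\ \wedge\bigwedge_{uv\in E_2}\ \bigwedge_{j=1}^N(x\wedge u\wedge v\to z_j).$$
Accepting everything and accepting nothing are both rational, so every literal is consistent. Let $r_1$ accept exactly $V_1\cup\{x\}$, and let $r_2$ accept exactly $V_2$. Both are rational. Put $\boldsymbol r=(r_1,r_2)$ and $S=\{x\}$.

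Each vertex is accepted by exactly one of the two ballots, and can be reversed on its own in both. Its total margin is therefore zero. Each $z_j$ has negative total margin.

To reject $x$ in $r_1$, one must also reject a vertex cover of $G_1$, and this suffices. To accept $x$ in $r_2$, one must also reject a vertex cover of $G_2$ or accept all $z_j$. Either suffices, and the first option is cheaper. Hence
$$\mu_{\boldsymbol r}(x)=\mathrm{vc}(G_1)-\mathrm{vc}(G_2).$$

So $o(\boldsymbol r)$ consists of the literals $\neg z_j$ and at most one literal on $x$. Accepting nothing and accepting only $x$ are both rational, so $o(\boldsymbol r)$ is consistent. By (1), some outcome contains $x$ if and only if $\mathrm{vc}(G_1)\ge\mathrm{vc}(G_2)$. ∎

*Proof of Proposition 12.* Safety follows from Corollary 10. Given a graph $G=(V,E)$ and an integer $0\le k\le|V|$, take the issues $V\cup\{x\}$ and the constraint
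$$\Gamma=\bigwedge_{uv\in E}(\neg x\vee\neg u\vee\neg v).$$
The profile consists of one ballot accepting exactly $V$ and $k+1$ ballots accepting only $x$. Each vertex has total margin $-k\le0$. The total margin of $x$ is $(k+1)-(1+\mathrm{vc}(G))$. By (1), some outcome contains $x$ if and only if $\mathrm{vc}(G)\le k$. ∎
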